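# The Pontryagin Maximum Principle for Wide Networks Requires Homogeneous Activations and Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is investigated whether optimally trained convolutional neural networks (CNNs) satisfy the discrete Pontryagin maximum principle (PMP), that is, whether the parameters of each layer globally maximize its Hamiltonian. The activations considered include ReLU, tanh and GELU, and the regularizers include weight decay, Elastic-Net and $L^0$-based penalties. It is proved that the PMP holds for all sufficiently wide networks if and only if the activation is positively homogeneous and the regularizer is weight decay. In every other case, there is a training problem with five samples for which no network of any width is both nearly optimal and nearly a solution of the PMP.

Failure at every depth is established for $L^0$-based regularizers and for smooth activations. For shallow tanh networks, all solutions of the PMP with small output are shown to be nearly affine.

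## 1. Introduction

The maximum principle of Pontryagin and his collaborators [15] asserts that an optimal control maximizes a Hamiltonian over the whole control set. In continuous time, rapid switching between controls imitates their convex combinations, an effect that Warga [18] formalized with relaxed controls. This mechanism is lost in discrete time, where Butkovskii [1] observed that the principle can fail. Halkin [4] and Holtzman [7] recovered it under convexity assumptions on the set of states and costs that are reachable in one step. Approximate versions for small time steps are presented in [12, Section 6.4].

Li, Chen, Tai and E [10] used the PMP to design training algorithms, and Li and Hao [11] carried this approach over to discrete time. Hofmann and Borzì [5, 6] developed sequential quadratic Hamiltonian (SQH) methods on the same basis, most recently for CNNs with sparsity-enforcing regularizers.

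Two Hamiltonians occur in these works. If the activation is separated from the trainable affine map, as in [11] and [6, Section 6], the Hamiltonian is concave for every convex regularizer, and the PMP reduces to stationarity. If the layer includes its activation, as in [6, Section 4], the PMP compares the trained feature maps with all others that the layer could produce. This stronger statement is justified in [6] by the convexity of the reachable set, which generally fails for a batch. For example, on the inputs $-1,0,1$, a ReLU channel produces $(1,0,0)$ and $(0,0,1)$, but not their mean.

We therefore ask whether the stronger principle is true nevertheless, at least for wide networks. One might expect many channels to convexify the problem, as many time steps do. We show that this happens precisely for positively homogeneous activations with weight decay. ReLU, which the differentiability assumptions of [6, 11] exclude, is thus on the positive side. The three combinations of activation and regularizer in the experiments of [6] are on the negative side. The descent and stationarity theorems of [6] do not rely on the PMP and are unaffected.

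Sections 2 and 3 describe the networks and our assumptions, and Section 4 introduces a measure for the violation of the PMP. In Section 5, we prove the PMP for wide homogeneous CNNs of any depth. We use the known fact that the optimal value stabilizes at a finite width, for which Jacot et al. [9] and Shenouda et al. [16] give bounds. The closest optimality conditions are those of Haeffele and Vidal [3] and Pilanci and Ergen [13], which test whether an added unit or parallel subnetwork is useful. Relaxed controls were used for mean-field networks in [8]. In our setting, they are realized exactly at finite width, and one sequence of adjoint variables serves all layers.

Section 6 contains the converse and our main result, Theorem 6.4. To our knowledge, no such characterization was available. Its proof converts the PMP into differential inequalities for the optimal value as a function of the labels. The use of derivatives at almost every parameter value is in the spirit of Struwe's monotonicity trick [17]. Section 7 gives stronger conclusions for $L^0$-based regularizers and smooth activations, and a short conclusion follows.

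## 2. The training problem for CNNs of variable width

We consider a batch of $N$ samples and a non-residual network with $L\ge2$ layers. The state $\mathbf x_l$ has $c_l$ rows $\mathbf x_{l,j}$, one for each channel, and each row contains the feature maps of all samples. A linear map $\Pi_l$ turns a row into the $k_l\times N_l$ matrix of all patches seen by a filter of size $k_l$. For a fully connected layer, $N_l=N$.

The parameter $u_l=(A_{l,1},\dots,A_{l,c_l},b_l)$ is an unconstrained matrix with $c_{l+1}$ rows. It consists of the filters $A_{l,j}\in\mathbb R^{c_{l+1}\times k_l}$ and the bias $b_l$. The forward propagation reads

$$
\mathbf x_{l+1}=\Lambda_l(\mathbf x_l,u_l):=f_l\Big(\sum_{j=1}^{c_l}A_{l,j}\,\Pi_l(\mathbf x_{l,j})+b_l\mathbf 1^T\Big),\qquad l=0,\dots,L-1. \tag{2.1}
$$

For $l\le L-2$, the map $f_l$ applies the activation $\sigma$ entrywise, possibly followed by average or max pooling in each channel. The last layer is fully connected, and $f_{L-1}$ is the identity.

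We call $(c_1,\dots,c_{L-1})$ the *width*, and the remaining specifications the *architecture*. Given $\rho>0$, training minimizes

$$
J(\mathbf u):=\Phi(\mathbf x_L)+\rho\,\mathcal R(\mathbf u),\qquad \mathcal R(\mathbf u):=\sum_{l=0}^{L-1}R(u_l),\qquad R(v):=\sum_i r(v_i), \tag{2.2}
$$

where $v_i$ are the entries of $v$. Minimizers are always global. We write $V$ for the infimum of $J$ over all parameters and all widths. Since a network can be padded with zero channels, the optimal value at a given width tends to $V$ when all hidden $c_l$ tend to infinity.

A *shallow network* is a fully connected network with $L=2$ and one output. On inputs $x^1,\dots,x^N$, its output is

$$
F=a_0\mathbf 1+\sum_{j=1}^{m}a_j\,h(w_j,\beta_j),\qquad h(w,\beta):=\big(\sigma(w\cdot x^s+\beta)\big)_{s=1}^N. \tag{2.3}
$$

## 3. Preliminaries and assumptions

The Euclidean norm and scalar product of vectors and matrices are written $\|\cdot\|$ and "$\cdot$". Generic constants $C$ never depend on the width. We assume the following.

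- **A1.** The loss $\Phi$ is continuously differentiable and bounded from below.
- **A2.** The activation $\sigma$ is Lipschitz continuous and not linear, and $\sigma(0)=0$. On each side of $0$, it agrees with a polynomial up to an error $o(|z|^3)$.
- **A3.** The function $r$ is even, and $r(0)=0$. On $(0,\infty)$, it is positive and non-decreasing, and $r(\xi)/\xi^2$ is non-increasing.

Assumption A2 covers ReLU, leaky ReLU, ReLU6, ELU, SELU, tanh, GELU and SiLU. We call $\sigma$ *homogeneous* if $\sigma(sz)=s\sigma(z)$ for all $s\ge0$ and $z\in\mathbb R$.

Assumption A3 covers *weight decay*, where $r$ is a multiple of $\xi^2$. It also covers $|\xi|^q$ for $0<q\le2$, the $L^0$ penalty, the Huber and capped $L^1$ penalties, and their positive combinations. In particular, both regularizers of [6] are included. Two immediate consequences are

$$
R(sv)\le s^2R(v)\quad\text{for } s\ge1, \tag{3.1}
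$$

$$
\mathcal R(\mathbf u)<r(\delta)\quad\Longrightarrow\quad \|\mathbf u\|^2\le\delta^2\,\mathcal R(\mathbf u)/r(\delta). \tag{3.2}
$$

For (3.2), note that every entry $\xi$ of $\mathbf u$ satisfies $|\xi|<\delta$, and hence $r(\xi)\ge r(\delta)\xi^2/\delta^2$. If $r$ is unbounded, a bound on $\mathcal R(\mathbf u)$ therefore bounds $\|\mathbf u\|$ uniformly in the width.

An architecture is called *smooth* if all pooling operations are linear and all derivatives of $\sigma$ of positive order are bounded. In that case, each derivative of $f_l$ of positive order is bounded uniformly in the width, because the Euclidean norm is submultiplicative for the entrywise product. In every architecture, the linear map of $\mathbf x_l$ inside (2.1) has operator norm at most $C\|u_l\|$.

## 4. The maximum principle and its defect

As in [6, Section 4], the Hamilton–Pontryagin (HP) function of layer $l$ is

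$$
\mathcal H_l(v):=\mathbf p_{l+1}\cdot\Lambda_l(\mathbf x_l,v)-\rho R(v). \tag{4.1}
$$

The adjoint variables satisfy

$$
\mathbf p_L=-\nabla\Phi(\mathbf x_L),\qquad \mathbf p_l\in\partial^C_{\mathbf x}\Lambda_l(\mathbf x_l,u_l)^T\mathbf p_{l+1},\qquad l=1,\dots,L-1, \tag{4.2}
$$

where $\partial^C$ denotes Clarke's generalized Jacobian [2]. The solutions of (4.2) form a non-empty compact set. The solution is unique if $L=2$ or the architecture is smooth.

We say that $\mathbf u$ *satisfies the PMP* if some solution of (4.2) gives

$$
\mathcal H_l(u_l)\ge\mathcal H_l(v)\qquad\text{for all } v \text{ and all } l=0,\dots,L-1. \tag{4.3}
$$

To measure a violation of (4.3), we define the *defect* of $\mathbf u$ and the *gap* of the training problem by

$$
\Delta(\mathbf u):=\min_{\mathbf p}\ \max_l\ \sup_{\|v\|\le2\|u_l\|}\big(\mathcal H_l(v)-\mathcal H_l(u_l)\big),\qquad G:=\inf\big(J(\mathbf u)-V+\Delta(\mathbf u)\big).
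$$

The minimum runs over the solutions of (4.2), and the infimum over all parameters and widths. The restriction on $\|v\|$ only strengthens our negative results.

If $G>0$, every solution of the PMP, at any width, satisfies $J\ge V+G$. Moreover, every minimizer of a sufficiently wide network then has defect at least $G/2$.

## 5. Relaxed controls based on additional channels

In this section, $\sigma$ is homogeneous and $r$ is weight decay. We consider widths with

$$
c_l\ge N_l\min\{N_l,c_{l+1}\},\qquad l=1,\dots,L-1. \tag{5.1}
$$

The first lemma is the bound of [16], written for convolutional layers. We include its proof for completeness.

**Lemma 5.1.** *Under (5.1), minimizers of $J$ exist and have the value $V$.*

*Proof.* Existence follows from continuity and coercivity. Now take a network of any width, fix $l\ge1$, and put $H_j=\Pi_l(\mathbf x_{l,j})$ and $Z=\sum_jA_{l,j}H_j$.

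Projecting the columns of all $A_{l,j}$ orthogonally onto the column space of $Z$ preserves $Z$ and does not increase $\mathcal R$. Afterwards, the matrices $A_{l,j}H_j$ lie in a space of dimension $N_l\operatorname{rank}Z$.

Next, multiply both $A_{l,j}$ and row $j$ of $u_{l-1}$ by $\sqrt{\mu_j}$, where $\mu_j\ge0$. This replaces $Z$ by $\sum_j\mu_jA_{l,j}H_j$, and $\mathcal R$ is an affine function of $\mu$. Minimizing $\mathcal R$ while preserving $Z$ is a feasible linear program that is bounded from below. A basic optimal solution has at most $N_l\operatorname{rank}Z$ non-zero entries, and the other channels can be deleted.

We apply this procedure for $l=L-1,\dots,1$, padding with zero channels where necessary. The result has the prescribed width, the same output and no larger value of $J$. ∎

The next lemma shows that additional channels can take over the role of rapid switching.

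**Lemma 5.2.** *For each $l$, let $v_{l,0},\dots,v_{l,q}$ be parameters of layer $l$, and let $(\theta_{l,0},\dots,\theta_{l,q})$ be a probability vector. Define the relaxed trajectory by*

$$
\mathbf x_{l+1}=\sum_i\theta_{l,i}\Lambda_l(\mathbf x_l,v_{l,i}). \tag{5.2}
$$

*Then there is an ordinary network with $(q+1)c_l$ channels at each hidden level, with output $\mathbf x_L$, and with $\mathcal R\le\sum_{l,i}\theta_{l,i}R(v_{l,i})$.*

*Proof.* We construct a network whose hidden state at level $l+1$ consists of the blocks $\mathbf z_{l+1,i}=\sqrt{\theta_{l,i}}\,\Lambda_l(\mathbf x_l,v_{l,i})$. These blocks satisfy $\mathbf x_{l+1}=\sum_i\sqrt{\theta_{l,i}}\,\mathbf z_{l+1,i}$.

In layer $0$, block $i$ receives the parameters $\sqrt{\theta_{0,i}}\,v_{0,i}$. In layer $l$ with $1\le l\le L-2$, block $i'$ is connected to block $i$ by the filters of $v_{l,i}$, multiplied by $\sqrt{\theta_{l,i}\theta_{l-1,i'}}$. Block $i$ receives the bias of $v_{l,i}$, multiplied by $\sqrt{\theta_{l,i}}$. Linearity of $\Pi_l$ and homogeneity of $f_l$ give the required states. Since $\sum_{i'}\theta_{l-1,i'}=1$, the squared norm of each of these layers is $\sum_i\theta_{l,i}\|v_{l,i}\|^2$.

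For the last layer, put $\bar v=\sum_i\theta_{L-1,i}v_{L-1,i}$. We use the bias of $\bar v$, and apply its filters to block $i'$ with the factor $\sqrt{\theta_{L-2,i'}}$. The output is $\mathbf x_L$, and the squared norm is $\|\bar v\|^2\le\sum_i\theta_{L-1,i}\|v_{L-1,i}\|^2$. ∎

We also need Clarke's multiplier rule [2, Theorem 6.1.1]. Let $\varphi,\psi,\chi$ be locally Lipschitz, and let $z^*$ locally minimize $\varphi$ subject to $\psi=0$ and $\chi\le0$. Then there are $\lambda\ge0$, $p$ and $\mu\ge0$, not all zero, with $0\in\partial^C(\lambda\varphi+p\cdot\psi+\mu\cdot\chi)(z^*)$.

**Theorem 5.3.** *Let $\sigma$ be homogeneous and let $r$ be weight decay. Then every $\mathbf u^*$ with $J(\mathbf u^*)=V$ satisfies the PMP. In particular, under (5.1), all minimizers do.*

*Proof.* Put $v_{l,0}=u_l^*$, and fix finitely many competitors $v_{l,1},\dots,v_{l,q}$ for each layer. Eliminate $\theta_{l,0}=1-\sum_{i\ge1}\theta_{l,i}$, and regard the states and the remaining $\theta_{l,i}\ge0$ as variables. By Lemma 5.2, the point $(\mathbf x^*,0)$ locally minimizes $\Phi(\mathbf x_L)+\rho\sum_{l,i}\theta_{l,i}R(v_{l,i})$ subject to (5.2). Up to a constant, the Lagrangian is

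$$
\lambda\Phi(\mathbf x_L)+\sum_l\mathbf p_{l+1}\cdot\big(\mathbf x_{l+1}-\Lambda_l(\mathbf x_l,u_l^*)\big)+\sum_l\sum_{i\ge1}\theta_{l,i}\big(d_{l,i}(\mathbf x_l)-\mu_{l,i}\big),
$$

where

$$
d_{l,i}(\mathbf x)=\lambda\rho\big(R(v_{l,i})-R(u_l^*)\big)-\mathbf p_{l+1}\cdot\big(\Lambda_l(\mathbf x,v_{l,i})-\Lambda_l(\mathbf x,u_l^*)\big).
$$

Each $d_{l,i}$ is locally Lipschitz. Hence the last sum is strictly differentiable at $(\mathbf x^*,0)$, with zero derivative in the states. The multiplier rule, together with the sum and chain rules [2], gives

$$
\mathbf p_L=-\lambda\nabla\Phi(\mathbf x_L^*),\qquad \mathbf p_l\in\partial^C_{\mathbf x}\Lambda_l(\mathbf x_l^*,u_l^*)^T\mathbf p_{l+1},\qquad d_{l,i}(\mathbf x_l^*)=\mu_{l,i}\ge0.
$$

If $\lambda=0$, all multipliers vanish, so we may take $\lambda=1$. Thus some solution of (4.2) satisfies (4.3) for the chosen competitors.

Each competitor defines a closed subset of the compact solution set of (4.2), and we have shown that any finitely many of these subsets intersect. Therefore all of them have a common element. The last assertion follows from Lemma 5.1. ∎

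## 6. Characterization of the validity of the PMP

We now use the quadratic loss $\Phi(\mathbf x_L)=\|Y-\mathbf x_L\|^2/(2N)$ with labels $Y$, so that

$$
Y=\mathbf x_L+N\mathbf p_L. \tag{6.1}
$$

We write $V_\rho(Y)$ and $G_\rho(Y)$ to display the dependence on $\rho$ and $Y$. The cost of representing $Y$ is

$$
K(Y):=\lim_{\eta\to0^+}\ \inf\{\mathcal R(\mathbf u):\|\mathbf x_L(\mathbf u)-Y\|\le\eta\}\in[0,\infty],
$$

where all widths are admitted.

**Lemma 6.1.** *The function $V_\rho$ is locally Lipschitz, and $V_\rho(Y)/\rho\to K(Y)$ as $\rho\to0$. Suppose that $g(s)=V_\rho(Y+sZ)$ is differentiable at $0$. Then $\mathbf p_L\cdot Z\to g'(0)$ along every sequence of networks with $J\to V_\rho(Y)$.*

*Proof.* The function $V_\rho(Y)-\|Y\|^2/(2N)$ is finite and is an infimum of affine functions. It is therefore concave and locally Lipschitz.

Clearly $V_\rho\le\rho K$. Conversely, if $V_\rho(Y)<\rho M$ along a sequence $\rho\to0$, there are networks with $\mathcal R<M$ and $\|Y-\mathbf x_L\|^2<2N\rho M$. Hence $K(Y)\le M$.

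Finally, every network satisfies $g(s)\le J+s\,\mathbf p_L\cdot Z+s^2\|Z\|^2/(2N)$. We pass to the limit along the sequence, and then let $s\to0$ from either side. ∎

The next two lemmas derive properties of $K$ from a vanishing gap. The first states that small labels must be cheap to represent.

**Lemma 6.2.** *Let $L=2$, or let the architecture be smooth and $r$ be unbounded. Put $\gamma=2^{L-1}$. Suppose that, for each $\rho$ in a null sequence, $G_\rho(tY)=0$ for almost every $t\in(0,1)$. Then*

$$
K(tY)\le t^{1/\gamma}K(Y),\qquad 0<t<1. \tag{6.2}
$$

*Proof.* Fix such a $\rho$ and put $g(t)=V_\rho(tY)$. Let $t$ be a point at which $g$ is differentiable and the gap vanishes. For the labels $tY$, choose networks with $J\to g(t)$ and $\Delta\to0$, together with adjoint variables attaining $\Delta$. Write $\pi_l=\mathbf p_l\cdot\mathbf x_l$.

Since $\Lambda_l(\cdot,0)=0$, the competitor $v=0$ gives

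$$
\rho R(u_l)\le\pi_{l+1}+\Delta,\qquad l=0,\dots,L-1. \tag{6.3}
$$

Removing only the bias of the last layer gives $\pi_{L-1}\le\pi_L+\Delta$.

Next, let $1\le l\le L-2$, which occurs only in the smooth case. The function $\varphi(s)=\mathbf p_{l+1}\cdot\Lambda_l(s\mathbf x_l,u_l)$ satisfies $\varphi'(1)=\pi_l$. By Section 3, the parameters, states and adjoint variables stay bounded along our sequence, so $|\varphi''|\le C$. Multiplying the filters of $u_l$ by $s\in(1,2]$ and using (3.1), we obtain

$$
\varphi(s)-\varphi(1)\le\rho(s^2-1)R(u_l)+\Delta.
$$

We divide by $s-1$ and let $s\to1$ so slowly that $\Delta/(s-1)\to0$. Together with (6.3), this yields $\pi_l\le2\pi_{l+1}+o(1)$.

Summing (6.3) now gives $\rho\mathcal R\le\gamma\pi_L+o(1)$. By (6.1),

$$
J=\tfrac N2\|\mathbf p_L\|^2+\rho\mathcal R\le\gamma\big(N\|\mathbf p_L\|^2+\pi_L\big)+o(1)=\gamma t\,\mathbf p_L\cdot Y+o(1).
$$

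Lemma 6.1 implies that $g\le\gamma t g'$ almost everywhere. Thus the locally Lipschitz function $t^{-1/\gamma}g(t)$ is non-decreasing on $(0,1]$. Dividing by $\rho$ and letting $\rho\to0$ proves (6.2). ∎

The second property is a form of Jensen's inequality. We identify labels and outputs with functions on the set of inputs, which are taken to be distinct.

**Lemma 6.3.** *Consider shallow networks, and a group of signed permutation matrices that leaves the set of inputs invariant. Let $\bar Y$ be the average of $Y\circ Q$ over all $Q$ in this group. If $G_\rho$ vanishes on the segment from $Y$ to $\bar Y$ for every $\rho>0$, then $K(\bar Y)\le K(Y)$.*

*Proof.* Write $p=\mathbf p_2$. By (2.3) and (4.2),

$$
\mathcal H_0(u_0)=\sum_ja_j\,p\cdot h(w_j,\beta_j)-\rho R(u_0).
$$

Replacing each $w_j$ by $Q^Tw_j$ preserves $R(u_0)$ and $\|u_0\|$, and changes $\mathcal H_0$ by $p\cdot(F\circ Q-F)$. Averaging over $Q$ gives $p\cdot(\bar F-F)\le\Delta$. Since averaging is an orthogonal projection, we also have $p\cdot(\bar p-p)\le0$.

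For the labels $Y_s=Y+s(\bar Y-Y)$ with $0<s<1$, relation (6.1) therefore gives

$$
(1-s)\,p\cdot(\bar Y-Y)=p\cdot(\bar Y_s-Y_s)\le\Delta.
$$

By Lemma 6.1, the derivative of $s\mapsto V_\rho(Y_s)$ is non-positive almost everywhere. Hence $V_\rho(\bar Y)\le V_\rho(Y)$. We divide by $\rho$ and let $\rho\to0$. ∎

We can now prove the main result.

**Theorem 6.4.** *Let A2 and A3 hold. The following statements are equivalent.*

1. *The activation $\sigma$ is homogeneous and $r$ is weight decay.*
2. *For every architecture, batch, loss satisfying A1, $\rho>0$ and width satisfying (5.1), minimizers exist and all of them satisfy the PMP.*
3. *For shallow networks with the quadratic loss, $G_\rho(Y)=0$ for every choice of five scalar inputs, all labels $Y$ and all $\rho>0$.*

*Proof.* Lemma 5.1 and Theorem 5.3 show that (1) implies (2). Letting the width tend to infinity shows that (2) implies (3). We assume (3) and prove (1).

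*Step 1: the activation is homogeneous.* Suppose that it is not. A Lipschitz polynomial on a half-line is affine, and $\sigma(0)=0$. Hence, for some sign $\varsigma$, the function $\xi\mapsto\sigma(\varsigma\xi)$ is not a polynomial on $(0,\infty)$. A non-zero fourth divided difference then provides distinct $\xi_1,\dots,\xi_5>0$ and $\nu\in\mathbb R^5$ with

$$
\sum_s\nu_s\xi_s^k=0\quad(k=0,1,2,3),\qquad \sum_s\nu_s\sigma(\varsigma\xi_s)=1.
$$

Put $\psi(z)=\sum_s\nu_s\sigma(z\xi_s)$. By A2, the quantity $e(\tau):=\sup_{0<|z|\le\tau}|\psi(z)|/|z|^3$ tends to $0$ with $\tau$.

For $\delta>0$, take the inputs $x^s=\xi_s/\delta$ and the labels $Y_s=\delta\sigma(\varsigma\xi_s)$. One channel with $a_1=\delta$ and $w_1=\varsigma\delta$ produces $Y$, so $K(Y)\le2r(\delta)$.

Let $0<\tau<1$ and $t=\tau^4/9$. Lemma 6.2 gives $K(tY)<\tau^2r(\delta)$. By (3.2), the labels $tY$ are then a limit of outputs $F$ of networks with $\|\mathbf u\|\le\tau\delta$. For these networks, Lipschitz continuity of $\sigma$ gives

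$$
|\nu\cdot F|\le\sum_{j\ge1}|a_j|\big(|\psi(w_j/\delta)|+C|\beta_j|\big)\le\delta\tau^4e(\tau)+C\tau^2\delta^2,
$$

where $C$ is independent of $\tau$ and $\delta$. Since $\nu\cdot tY=\delta\tau^4/9$, it follows that

$$
1/9\le e(\tau)+C\delta/\tau^2.
$$

This is false if we choose first $\tau$ and then $\delta$ sufficiently small.

*Step 2: the regularizer is weight decay.* By Step 1, $\sigma(z)=\sigma_1z+\sigma_2|z|$ with $\sigma_2\ne0$. For $s\ge0$, define

$$
\kappa(s):=\inf\{r(a)+2r(w):a,w\ge0,\ aw=s\}.
$$

By A3, $\kappa$ is non-decreasing. Scaling $a$ and $w$ by a common factor shows that $\kappa(s)/s$ is non-increasing. Consequently, $\kappa$ is subadditive, and it is continuous on $(0,\infty)$.

Take the inputs $-2,-1,0,1,2$. The identity $|z-w|-2|z|+|z+w|=2(|w|-|z|)_+$ gives

$$
\ell_\pm(F):=\frac{F(0)-2F(\pm1)+F(\pm2)}{2\sigma_2}=\sum_{j\ge1}a_j\omega_j^\pm,\qquad \omega_j^\pm:=\big(|w_j|-|\beta_j\pm w_j|\big)_+.
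$$

We have $\omega_j^\pm\le\min\{|w_j|,|\beta_j|\}$, so channel $j$ contributes at least $\kappa(|a_j|\omega_j^\pm)$ to $\mathcal R$. Moreover, $\omega_j^+>0$ requires $w_j\beta_j<0$, whereas $\omega_j^->0$ requires $w_j\beta_j>0$. No channel therefore contributes to both sums, and subadditivity gives

$$
\mathcal R(\mathbf u)\ge\kappa(|\ell_+(F)|)+\kappa(|\ell_-(F)|). \tag{6.4}
$$

Let $Y(x)=s\,\sigma(x-1)$ with $s>0$, so that $K(Y)\le\kappa(s)$. Its average $\bar Y$ under the reflection $x\mapsto-x$ satisfies $\ell_\pm(\bar Y)=s/2$. Inequality (6.4) and Lemma 6.3 yield

$$
2\kappa(s/2)\le K(\bar Y)\le K(Y)\le\kappa(s).
$$

Thus the non-increasing function $\kappa(s)/s$ equals a constant $\kappa_0$.

Fix $\xi>0$. The choice $w=\xi$, $a=\sqrt2\,\xi$ and (3.1) give $\kappa_0\le2\sqrt2\,r(\xi)/\xi^2$. For the opposite bound, let $aw=s$. If $a,w\le\xi$, then

$$
r(a)+2r(w)\ge\frac{r(\xi)}{\xi^2}(a^2+2w^2)\ge2\sqrt2\,\frac{r(\xi)}{\xi^2}\,s.
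$$

Otherwise, $r(a)+2r(w)\ge r(\xi)$. For small $s$, both cases give $\kappa_0\ge2\sqrt2\,r(\xi)/\xi^2$. Hence $r(\xi)/\xi^2$ is constant. ∎

A positive gap has a direct consequence for the SQH method, which maximizes the augmented HP function $\mathcal H_l(v)-\frac\epsilon2\|v-u_l\|^2$. We call $\mathbf u$ an *$\epsilon$-fixed point* if, for some solution of (4.2), each $u_l$ maximizes this function. In the setting of Theorem 5.3, minimizers are $\epsilon$-fixed points for every $\epsilon\ge0$. When the gap is positive, no increase in width makes the augmentation dispensable.

**Corollary 6.5.** *Let $r$ be unbounded and $G>0$. There is $\epsilon_0>0$ such that every $\epsilon$-fixed point with $\epsilon<\epsilon_0$, at any width, satisfies $J>V+G/2$.*

*Proof.* By (3.2), all networks with $J\le V+G/2$ satisfy $\|\mathbf u\|\le M$ for some $M>0$, and their defect is at least $G/2$. An $\epsilon$-fixed point among them has defect at most $\frac92\epsilon M^2$. We take $\epsilon_0=G/(9M^2)$. ∎

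*Remark 6.6.* The width in statement (2) must grow with the dataset. Lemmas 6.1 and 6.3 hold with the same proofs if $V_\rho$, $G_\rho$ and $K$ refer to a fixed width $m$. For ReLU, take the integer inputs $|x|\le2m+1$ and $Y(x)=\sum_{i=1}^m\sigma(x-2i)$. The reflected average $\bar Y$ has non-zero second differences at the $2m$ points $\pm2,\dots,\pm2m$, and each channel affects at most one of them. Hence $K(\bar Y)=\infty>K(Y)$, so the gap at width $m$ is positive for some labels and some $\rho$.

*Remark 6.7.* Lemmas 6.1 and 6.3 do not use $\sigma(0)=0$. If $r$ is unbounded, they also give a positive gap for the sigmoid and Softplus functions. Choose distinct non-zero $\xi_1,\dots,\xi_4$ and weights $\nu_s$ that annihilate quadratic polynomials and satisfy $\sum_s\nu_s\sigma(\xi_s)=1$. Take the inputs $\xi_se_i\in\mathbb R^n$, the labels $Y(x)=\sigma(x_1)$, and the group of coordinate permutations.

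If all gaps vanished, $\bar Y$ would be a limit of outputs of networks with $\|\mathbf u\|\le C$, where $C$ is independent of $n$. Each such network has a coordinate $i$ with $\sum_jw_{j,i}^2\le C^2/n$. Since $\sigma'''$ is bounded, applying $\nu$ to its output on the $i$-th axis gives $O(n^{-3/2})$. Applying $\nu$ to $\bar Y$ gives $1/n$, a contradiction for large $n$.

## 7. Sparse and smooth networks

The counterexamples in Theorem 6.4 use shallow networks and specially chosen inputs. We now treat arbitrary depth and large classes of data. In the first two subsections, the loss is quadratic and $Y$ is the output of some network $\mathbf u^\circ$ of the given architecture.

### 7.1. $L^0$-based regularization

If the regularizer jumps at zero, the PMP fails on most scales of the labels.

**Theorem 7.1.** *Let $r_0:=r(0^+)>0$ and $Y\ne0$, and suppose that $t_\rho:=\sqrt{N\rho r_0}/\|Y\|<1$. For every architecture, $G_\rho(tY)>0$ for all $t\in[t_\rho,1]$ outside a measurable set $E$ with*

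$$
\int_E\frac{dt}t\le\frac{\mathcal R(\mathbf u^\circ)}{r_0}.
$$

*Proof.* The function $g(t)=V_\rho(tY)$ is non-decreasing for $t\ge0$, as one sees by scaling down the last layer. Consider any network with the labels $tY$, where $t\ge t_\rho$.

If $u_{L-1}\ne0$, then (6.1) and the competitor $v=0$ in the last layer give

$$
t\,\mathbf p_L\cdot Y\ge\mathbf p_L\cdot\mathbf x_L\ge\rho r_0-\Delta.
$$

If $u_{L-1}=0$, then $t\,\mathbf p_L\cdot Y=t^2\|Y\|^2/N\ge\rho r_0$. By Lemma 6.1, $tg'(t)\ge\rho r_0$ wherever $g$ is differentiable and the gap vanishes.

Let $E\subset[t_\rho,1]$ consist of the points at which $tg'(t)\ge\rho r_0$ or $g$ is not differentiable. Then $\rho r_0\int_Edt/t\le g(1)\le\rho\mathcal R(\mathbf u^\circ)$. ∎

The bound is independent of $\rho$, whereas the logarithmic length of $[t_\rho,1]$ diverges as $\rho\to0$. The proof tests only the last layer, so it applies equally to the control-affine reformulation in [6, Section 6].

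### 7.2. Smooth activations

The next theorem includes architectures of LeNet-5 type with tanh and average pooling, even with pure weight decay.

**Theorem 7.2.** *Let the architecture be smooth and let $r$ be unbounded. Suppose that no polynomial map of degree at most $k=2^L-L+1$ takes the inputs to $Y$. Then, for every sufficiently small $\rho$, we have $G_\rho(tY)>0$ for a non-null set of $t\in(0,1)$.*

*Proof.* Let $\|\mathbf u\|\le\delta\le1$. Write the network function as $\Psi\circ T$, where $T$ is the first affine map.

All derivatives of $\Psi$ of orders $1,\dots,k+1$ are bounded by $C\delta^{L-1}$. This follows by induction over the layers from the bounds in Section 3. Each of the $L-1$ affine maps contributes a factor $C\delta$. Composition with $f_l$ preserves the bound up to a constant, because every term of the chain rule contains a derivative of the inner map.

The linear part of $T$ has norm at most $C\delta$. Hence the derivative of order $k+1$ of $\Psi\circ T$ is bounded by $C\delta^{k+L}$. By Taylor's theorem, $\mathbf x_L$ lies within $C\delta^{k+L}$ of the space $\mathbb P_k$ of label arrays generated by polynomial maps of degree at most $k$.

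If the assertion were false, (6.2) would hold. For small $t$, (3.2) would then make $tY$ a limit of outputs of networks with $\|\mathbf u\|\le Ct^{1/2^L}$. Consequently,

$$
t\operatorname{dist}(Y,\mathbb P_k)\le Ct^{(k+L)/2^L}=Ct^{1+1/2^L}.
$$

Letting $t\to0$ gives $Y\in\mathbb P_k$, a contradiction. ∎

### 7.3. Shallow tanh networks with an arbitrary loss

For shallow tanh networks, we obtain a restriction on all solutions of the PMP, whether optimal or not. Let $\mathbb P_1\subset\mathbb R^N$ be the space of affine functions on the inputs.

**Theorem 7.3.** *Let $\sigma=\tanh$, and let the inputs be distinct. There is a constant $C$, depending only on the inputs and on $r$, such that every shallow network satisfying the PMP obeys*

$$
\operatorname{dist}(F,\mathbb P_1)\le C\|F\|^{4/3}. \tag{7.1}
$$

*This holds for every width, every $\rho>0$ and every loss satisfying A1.*

*Proof.* Put $p=\mathbf p_2/\rho$. For $j\ge1$, put $v_j=(w_j,\beta_j)$ and $q_j=a_j\,p\cdot h(v_j)$. Comparing $a_j$ with $0$ and $2a_j$, and $v_j$ with $0$, we obtain from (4.3) and (3.1) that

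$$
\max\{r(a_j),R(v_j)\}\le q_j\le r(2a_j)-r(a_j)\le3r(a_j). \tag{7.2}
$$

Comparing $a_0$ with $0$ gives $a_0\,p\cdot\mathbf 1\ge0$, and therefore $\sum_{j\ge1}r(a_j)\le p\cdot F$. If $a_j\ne0$, then (7.2) gives $R(v_j)<r(2a_j)$, so all entries of $v_j$ have modulus less than $2|a_j|$.

Let $a=\max_{j\ge1}|a_j|$. We may assume $a>0$, since otherwise $F$ is constant. For a continuous non-polynomial activation and distinct inputs, the vectors $h(v)$ span $\mathbb R^N$ [14, Theorem 5.1]. Fix a basis $h(\tilde v_1),\dots,h(\tilde v_N)$. In a channel with $|a_j|=a$, compare $v_j$ with $\pm\tilde v_i$. Since tanh is odd, this gives

$$
a\,|p\cdot h(\tilde v_i)|\le R(\tilde v_i)+3r(a).
$$

Thus $a\|p\|\le C(1+r(a))$, and

$$
a\sum_{j\ge1}r(a_j)\le C(1+r(a))\|F\|. \tag{7.3}
$$

If $a>1$, then (7.3) bounds $\|F\|$ from below by a positive constant, and (7.1) is immediate. If $a\le1$, then $r(a_j)\ge r(1)a_j^2$. In this case, (7.3) gives $a\sum_{j\ge1}a_j^2\le C\|F\|$, and in particular $a\le C\|F\|^{1/3}$. Using $|\tanh z-z|\le|z|^3/3$, we conclude that

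$$
\operatorname{dist}(F,\mathbb P_1)\le C\sum_{j\ge1}|a_j|\,\|v_j\|^3\le Ca^2\sum_{j\ge1}a_j^2\le C\|F\|^{4/3}.\qquad ∎
$$

To apply this result, let $Y$ be any non-affine label vector and put $D=\operatorname{dist}(Y,\mathbb P_1)$. For all small $t>0$, estimate (7.1) excludes every solution of the PMP from the ball of radius $tD/2$ about $tY$. On the other hand, $N$ channels represent $tY$ exactly. For the quadratic loss and sufficiently small $\rho$, all minimizers of width at least $N$ therefore have outputs in this ball, and none of them satisfies the PMP.

The same conclusion holds for binary cross-entropy. To see this, repeat each input with both labels, so that the vector of empirical log-odds lies in the interior of the ball. As a function of the outputs at the distinct inputs, the loss is strictly convex and coercive, and this vector is its minimizer. The outputs of minimizers of $J$ converge to it as $\rho\to0$, uniformly over widths of at least $N$.

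## Conclusion

The validity of the discrete PMP for wide non-residual CNNs was characterized under Assumptions A2 and A3. With a homogeneous activation and weight decay, additional channels realize relaxed controls, and the PMP holds exactly at finite width. For every other combination, even an approximate PMP was shown to fail on a problem with five samples, uniformly in the width. For unbounded regularizers, this also bounds from below the augmentation parameter at nearly optimal fixed points of the SQH update.

The general converse was obtained with one hidden layer and the quadratic loss. It was extended to every depth for $L^0$-based regularizers and smooth activations, and to cross-entropy for shallow tanh networks. Skip connections, batch normalization and constrained parameter sets were not treated.

## References

[1] A. G. Butkovskii, *The necessary and sufficient conditions for optimality of discrete control systems*, Autom. Remote Control, 24 (1963).

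[2] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[3] B. D. Haeffele and R. Vidal, *Global optimality in neural network training*, in Proceedings of CVPR, 2017.

[4] H. Halkin, *A maximum principle of the Pontryagin type for systems described by nonlinear difference equations*, SIAM J. Control, 4 (1966), pp. 90–111.

[5] S. Hofmann and A. Borzì, *A sequential quadratic Hamiltonian algorithm for training explicit RK neural networks*, J. Comput. Appl. Math., 405 (2022), 113943.

[6] S. Hofmann and A. Borzì, *The Pontryagin maximum principle for training convolutional neural networks*, SIAM J. Math. Data Sci., 7 (2025), pp. 1616–1642. Statements and section numbers refer to arXiv:2504.11647.

[7] J. M. Holtzman, *Convexity and the maximum principle for discrete systems*, IEEE Trans. Automat. Control, 11 (1966), pp. 30–35.

[8] J.-F. Jabir, D. Šiška, and Ł. Szpruch, *Mean-field neural ODEs via relaxed optimal control*, arXiv:1912.05475, 2019.

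[9] A. Jacot, E. Golikov, C. Hongler, and F. Gabriel, *Feature learning in $L_2$-regularized DNNs: Attraction/repulsion and sparsity*, in Advances in Neural Information Processing Systems 35, 2022.

[10] Q. Li, L. Chen, C. Tai, and W. E, *Maximum principle based algorithms for deep learning*, J. Mach. Learn. Res., 18 (2018).

[11] Q. Li and S. Hao, *An optimal control approach to deep learning and applications to discrete-weight neural networks*, in Proceedings of ICML, 2018.

[12] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation II*, Springer, Berlin, 2006.

[13] M. Pilanci and T. Ergen, *Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks*, in Proceedings of ICML, 2020.

[14] A. Pinkus, *Approximation theory of the MLP model in neural networks*, Acta Numer., 8 (1999), pp. 143–195.

[15] L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, and E. F. Mishchenko, *The Mathematical Theory of Optimal Processes*, Interscience, New York, 1962.

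[16] J. Shenouda, R. Parhi, K. Lee, and R. D. Nowak, *Variation spaces for multi-output neural networks: Insights on multi-task learning and network compression*, J. Mach. Learn. Res., 25 (2024).

[17] M. Struwe, *The existence of surfaces of constant mean curvature with free boundaries*, Acta Math., 160 (1988), pp. 19–64.

[18] J. Warga, *Relaxed variational problems*, J. Math. Anal. Appl., 4 (1962), pp. 111–128.
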